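# A Smoothed Analysis of the Outer Approximation Algorithm for Multiple Objective Linear Programming: Tail Bounds and All Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson proved that his Outer Approximation Algorithm finds all efficient extreme points in the outcome set of a multiple objective linear program after finitely many iterations. We bound the distribution of this number of iterations for randomly perturbed problems with $n$ variables and $p$ objectives. The objective and constraint matrices have entries in $[-1,1]$. The entries of the objective matrix, together with those of either the right-hand side or the constraint matrix, are independent and have unimodal densities bounded by $\phi\geqslant1$. In the first case the constraint matrix is any matrix of full row rank, and $D\geqslant1$ bounds the absolute values of the outcomes. In the second case we put $D=1$. For every $t\geqslant1$, the number of iterations exceeds $t(n+p)^{16p}(\phi\sqrt D)^{p-1}$ with probability at most $\exp(-\ln^2t/(8(p-1)\ln(n+p)))$. For fixed $p$, each moment of this number, and the expected work of the algorithm, is therefore polynomial in $n$, $\phi$ and $D$. The exponent of $\phi$ is optimal in both cases. In the first case the exponent of $D$ is also optimal, and so is the exponent of the tail bound, up to a factor depending only on $p$.

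**Key words:** Efficient set, Multiple objective linear programming, Outer approximation, Smoothed analysis, Tail bounds

## 1. Introduction and motivation

A multiple objective linear program asks for the simultaneous maximization of $p\geqslant2$ linear functions over a polyhedron. We write it as

$$\text{(MOLP)}\quad \text{VMAX}:\ Cx,\quad\text{s.t. } x\in X=\{x\in\Re^n\mid Ax=b,\ x\geqslant0\},$$

where $C$ is a $p\times n$ matrix and $A$ is an $m\times n$ matrix. A decision maker compares solutions through their images in the *outcome set* $Y^==\{Cx\mid x\in X\}$. An outcome is *efficient* if no other outcome is at least as large in every component. Let $E$ be the set of efficient extreme points of $Y^=$.

Benson [1] introduced the Outer Approximation Algorithm to generate $E$. His main result is that, for nonempty compact $X$, the algorithm stops in some iteration $K$ and then delivers $E$. He gave no estimate of $K$ in terms of the problem size, but observed small values of $K$ and $|E|$ on random test problems.

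Later work produced dual and streamlined variants; see Ehrgott et al. [2] and Hamel et al. [3]. Csirmaz [4] gave versions with the smallest possible number of iterations. Bökler and Mutzel [5] and Bökler [6] proved that, for fixed $p$, algorithms of this type run in time polynomial in the sizes of the input and the output. The output, however, can be exponentially large even for $p=2$, as follows from Murty [7]. No polynomial bound on $K$ can therefore hold for all problems.

Smoothed analysis asks whether such behavior survives a small random perturbation of the data. Spielman and Teng [8] bounded the expected number of vertices of a two-dimensional projection of a polyhedron with Gaussian-perturbed constraints. This corresponds to $p=2$. The bound was improved by, among others, Dadush and Huiberts [9] and Huiberts et al. [10], and, with one random objective, by Bach and Huiberts [11]. Kelner and Spielman [12] and Bach et al. [13] analyzed two-dimensional projections with an unperturbed constraint matrix. For spherically symmetric constraints, Küfer [14] studied the average number of efficient vertices, and Bonnet et al. [15] proved concentration for two-dimensional projections.

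A bound on the expectation of $K$ leaves two difficulties. First, through Markov's inequality it gives only weak protection against very long runs. Second, the algorithm maintains the vertices of a polytope with about $K$ inequalities, so the estimates of its work are higher powers of $K$. To bound the expected work we need higher moments. For problems with bounded integer variables, moment bounds are due to Röglin and Teng [16] and Brunsch and Röglin [17], whose arguments rely on integrality. We know of no counterpart in the literature for perturbed linear programs, even when $p=2$.

This article supplies one. The entries of $A$ and $C$ lie in $[-1,1]$, and the random entries are independent with unimodal densities bounded by $\phi\geqslant1$. We consider two models.

- In Model I, $b$ and $C$ are random. The matrix $A$ is any matrix of full row rank, so its sparsity and structure are preserved. A number $D\geqslant1$ bounds the absolute values of the outcomes.
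- In Model II, $A$ and $C$ are random and $b\ne0$ is arbitrary. No bound on the outcomes is needed, and we put $D=1$.

With $\nu=n+p$ and $H=\nu^{16p}(\phi\sqrt D)^{p-1}$, we prove that for all $t,q\geqslant1$,

$$\Pr[K>tH]\leqslant\exp\left(-\frac{\ln^2t}{8(p-1)\ln\nu}\right),\qquad \mathbb E[K^q]\leqslant H^q\nu^{4(p-1)q^2}.$$

The same bounds hold for $|E|$. They apply to the original algorithm, whichever vertices and cuts it selects. For fixed $p$, its expected work is thus polynomial in $n$, $\phi$ and $D$.

We also show that the exponent of $\phi$ cannot be lowered in either model. For Model I and fixed $p$, the exponent of $D$, the order $\ln^2t/\ln\nu$ in the tail, and the order $q^2$ in the moments are all optimal. We have not tried to optimize the factor $\nu^{16p}$.

Section 2 defines the models and develops the geometric and probabilistic tools. Section 3 recalls the algorithm and proves the upper bounds. Section 4 constructs the matching examples, and Section 5 gives conclusions.

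## 2. Theoretical prerequisites

Throughout, $1\leqslant m\leqslant n$, $n\geqslant2$, $\nu=n+p\geqslant4$ and $\phi\geqslant1$. The vector of ones is denoted by $e$, and $\|\cdot\|$ is the Euclidean norm. A random variable is *$\phi$-smooth* if it has a density $f\leqslant\phi$ for which every set $\{f>h\}$ is an interval. An example is any given number plus noise that is uniform on an interval of length $1/\phi$. In both of the following models, all entries of $A$ and $C$ lie in $[-1,1]$.

*Model I.* The matrix $A$ is fixed and has rank $m$. The entries of $b$ and $C$ are independent and $\phi$-smooth. The number $D\geqslant1$ is such that, almost surely, $\|Cx\|_\infty\leqslant D$ for all $x\in X$.

*Model II.* The vector $b\neq0$ is fixed. The entries of $A$ and $C$ are independent and $\phi$-smooth. We put $D=1$.

The condition on $D$ in Model I holds, for instance, if the constraints imply $\langle e,x\rangle\leqslant D$. In Model II, $A$ has rank $m$ almost surely. A random $b$ that is independent of $(A,C)$ and almost surely nonzero is covered by conditioning.

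Let $\omega$ be the vector of random entries. It has at most $\nu^2$ components. Let $\Omega$ be the set of values of $\omega$ that satisfy the stated bounds on the entries and, in Model I, on the outcomes. Then $\Pr[\Omega]=1$. All sets of data used in this section are semialgebraic, and hence measurable.

A *basis* is a set $B$ of $m$ column indices for which $A_B$ is invertible. Let $x$ be its basic solution, and for $u\in\Re^p$ put

$$v(u)=A_B^{-T}C_B^Tu,\qquad r(u)=A^Tv(u)-C^Tu.$$

The vector $r(u)$ of reduced costs is linear in $u$ and vanishes on $B$. Since $\langle v(u),b\rangle=\langle u,Cx\rangle$,

$$\langle u,Cx-Cx'\rangle=\langle r(u),x'\rangle\quad\text{for all }x'\in X.\tag{1}$$

We call $u$ a *weight* of $B$ if $u\geqslant0$, $\langle e,u\rangle=1$ and $r(u)\geqslant0$. The basis is *weakly efficient* if $x\geqslant0$ and it has a weight. Let $N$ be the number of weakly efficient bases, and put

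$$Z=\nu^{p-1}N,\qquad Y^{\leqslant}=\{y\in\Re^p\mid y\leqslant Cx\text{ for some }x\in X\}.$$

Positive scaling of $b$ does not change $N$. In proving upper bounds for Model II we therefore assume that $\|b\|_\infty=1$.

PROPOSITION 2.1. *Let $X$ be nonempty and compact. Then $Y^{\leqslant}$ has at most $2^\nu$ nonempty proper faces. If $A$ has rank $m$, it has at most $Z$ such faces.*

*Proof.* Each such face is the set of maximizers of $\langle u,y\rangle$ for some $u\geqslant0$ with $\langle e,u\rangle=1$. It is determined by the set $\{i\mid u_i=0\}$ and by the face of $X$ on which $\langle u,Cx\rangle$ is largest. This gives the bound $2^p2^n$.

If $A$ has rank $m$, then $u$ is a weight of some weakly efficient basis $B$. By (1), the face is determined by $B$ and by which of the $n-m+p$ linear forms $u_1,\dots,u_p$ and $r_i(u)$, $i\notin B$, vanish at $u$. Since $u\ne0$, the vanishing forms are exactly those members of the list that lie in the span of some $p-1$ or fewer members. For each $B$ there are thus at most $(n-m+p+1)^{p-1}\leqslant\nu^{p-1}$ possibilities. □

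We will compare the probability of a set of data with that of a slightly displaced set. Our densities may have jumps, so we first replace them by a majorant that varies slowly. Slowly varying substitutes for the Gaussian density are used in [9], and unimodal densities are treated through their level sets in [17].

PROPOSITION 2.2. *The density of $\omega$ is bounded above by a function $g$ such that $\int g\leqslant3$ and $g(\omega)\leqslant3g(\omega')$ whenever $\|\omega-\omega'\|_\infty\leqslant1/(2\phi\nu^4)$.*

*Proof.* Let $L=2\phi\nu^2$. For the density $f$ of one entry, put $J_h=\{f>h\}$ and

$$\tilde f(z)=\int_0^\phi\exp(-L\operatorname{dist}(z,J_h))\,dh,$$

where the integrand is zero if $J_h$ is empty. Then $f\leqslant\tilde f$ and $\tilde f(z)\leqslant\exp(L|z-z'|)\tilde f(z')$. Each $J_h$ is an interval, so $\int\tilde f\leqslant1+2\phi/L=1+\nu^{-2}$. The product of these at most $\nu^2$ functions has the required properties. □

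The next result is a conic version of a packing argument going back to Dudley [18]. The decomposition in its proof underlies the conic Steiner formula; see [19].

PROPOSITION 2.3. *Let $0<\epsilon\leqslant1$. Consider finitely many pairs $(a^i,z^i)$ of unit vectors in $\Re^{p+1}$ such that $\langle a^i,z^i\rangle=0$ and, for $i\neq j$,*

$$\langle a^i,z^j\rangle\leqslant0,\qquad\langle a^i,z^j\rangle+\langle a^j,z^i\rangle\leqslant-\epsilon^2.$$

*Then there are at most $3^{p+1}\epsilon^{-(p-1)}$ pairs.*

*Proof.* Put $d=p+1$. For $i\neq j$,

$$\|(a^i+z^i)-(a^j+z^j)\|^2\geqslant4\langle a^i-a^j,z^i-z^j\rangle\geqslant4\epsilon^2.$$

The open balls of radius $\epsilon$ about the points $a^i+z^i$ are therefore disjoint.

Let $Q$ be the cone generated by the $z^i$, and let $Q^\circ$ be its polar cone. Let $\Pi$ and $\Pi^\circ$ be the nearest point maps onto these cones. Since $a^i\in Q^\circ$ is orthogonal to $z^i\in Q$, these maps send $a^i+z^i$ to $z^i$ and to $a^i$, respectively. Both are nonexpansive, so all the balls lie in

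$$W=\{y\mid 1-\epsilon<\|\Pi y\|<1+\epsilon,\ \ 1-\epsilon<\|\Pi^\circ y\|<1+\epsilon\}.$$

The space $\Re^d$ is the disjoint union of the sets $\operatorname{ri}F+(Q^\circ\cap F^\perp)$ over the nonempty faces $F$ of $Q$. On such a set, $\Pi$ and $\Pi^\circ$ are the orthogonal projections onto the span of $F$ and onto $F^\perp$. Let $\vartheta_F$ be the standard Gaussian measure of the set. This is the product of the normalized solid angles of its two summands, and $\sum_F\vartheta_F=1$.

Write $V_k$ for the volume of the unit ball in $\Re^k$. If $\dim F=k$, the part of $W$ belonging to $F$ has volume

$$\vartheta_FV_kV_{d-k}\,[(1+\epsilon)^k-(1-\epsilon)^k]\,[(1+\epsilon)^{d-k}-(1-\epsilon)^{d-k}].$$

The binomial theorem gives $(1+\epsilon)^k-(1-\epsilon)^k\leqslant2^k\epsilon$. A product of two unit balls lies in a ball of radius $\sqrt2$, so $V_kV_{d-k}\leqslant2^{d/2}V_d$. Hence $W$ has volume at most $3^dV_d\epsilon^2$. Dividing by $V_d\epsilon^d$ proves the claim. □

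Bach and Huiberts [11] and Bach et al. [13] separate neighboring vertices of a polygon by showing that most bases have neither small slacks nor small multipliers. We start from the same idea. To obtain tail bounds, we allow a basis to have a limited number of small values and prove that bases with more of them are very rare.

For a weakly efficient basis $B$ with basic solution $x$ and weight $u$, define

$$(\xi,\rho)=\begin{cases}(1,1)&\text{in Model I},\\(\|x\|_1,\ 1+|\langle u,Cx\rangle|)&\text{in Model II},\end{cases}\qquad s=\frac x\xi+\frac{r(u)}\rho .$$

The components of $s\geqslant0$ are the *margins* of $(B,u)$. We call $B$ *tame* if $\|Cx\|_\infty\leqslant2D$ in Model I, and if $\max\{1,\|Cx\|_\infty\}\leqslant\|x\|_1$ in Model II. For $\omega\in\Omega$, every weakly efficient basis is tame. In Model II this uses $1=\|Ax\|_\infty\leqslant\|x\|_1$.

Two pairs $(B,u)$ and $(B',u')$, with margins $s$ and $s'$, are *$\delta$-separated* if $s_i\geqslant\delta$ and $s_i'\geqslant\delta$ for some $i$ in the symmetric difference $B\triangle B'$.

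THEOREM 2.1. *Let $0<\delta\leqslant1$. For every value of $\omega$, in $\Omega$ or not, a pairwise $\delta$-separated family of tame weakly efficient bases with chosen weights has at most*

$$M(\delta)=(\nu^4\sqrt D/\delta)^{p-1}$$

*members.*

*Proof.* To each member assign two nonzero vectors in $\Re^{p+1}$:

$$\begin{aligned}a&=\Big(u,-\frac{\langle u,Cx\rangle}{2D}\Big),& z&=\Big(\frac{Cx}{2D},1\Big)&&\text{in Model I},\\ a&=\frac1\rho(u,-\langle u,Cx\rangle),& z&=\frac1\xi(Cx,1)&&\text{in Model II}.\end{aligned}$$

Then $\langle a,z\rangle=0$, and tameness gives $\|a\|\leqslant2$ and $\|z\|\leqslant\sqrt\nu$. For two members, (1) yields in both models

$$\langle a,z'\rangle\leqslant-\frac1{2D}\sum_{i\in B'\setminus B}s_is_i'\leqslant0.$$

After normalization, the vectors satisfy the hypotheses of Proposition 2.3 with $\epsilon=\delta/(2\nu^{1/4}\sqrt D)$. The family therefore has at most $(27/\epsilon)^{p-1}\leqslant M(\delta)$ members. □

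We now show that small margins seldom occur together. Put $\eta=1/(\phi\nu^6)$.

THEOREM 2.2. *Let $I\subseteq\{1,\dots,n\}$ have $j\geqslant p+1$ elements, and let $0<\delta\leqslant\eta/(2\nu)$. Let $N_I$ count the weakly efficient bases that have a weight with $s_i<\delta$ for all $i\in I$. In both models,*

$$\mathbb E[N_I]\leqslant36\,M(\eta/2)\,(2\nu\delta/\eta)^{j-p-1}.$$

*Proof.* Fix a set $B$ of $m$ indices and a sign $\kappa\in\{-1,1\}$. Let $\mathcal D$ be the set of $\omega\in\Omega$ for which $B$ is weakly efficient and has a weight $u$ with

$$\kappa\langle u,Cx\rangle\geqslant0,\qquad s_i<\delta\quad(i\in I).$$

Let $\mathcal G_B$ be the set of all $\omega$ for which $B$ is weakly efficient and tame and has a weight whose margins are all at least $\eta/2$. By Theorem 2.1, no $\omega$ belongs to more than $M(\eta/2)$ of the sets $\mathcal G_B$. Hence

$$\sum_B\int_{\mathcal G_B}g\leqslant3M(\eta/2).\tag{2}$$

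For each $\tau\in[\eta,2\eta]^n$ we define an affine bijection $T_\tau$ of the data space. Primes denote quantities for the basis $B$ after the map is applied, and subscripts on matrices select columns.

In Model I, put

$$b'=b+A_B\tau_B,\qquad C_B'=C_B,\qquad C_i'=C_i-\tau_ie\quad(i\notin B).$$

This is a translation. In Model II, let $R=\mathrm{Id}+\tau_Be^T$ and $\bar\tau=\langle e,\tau_B\rangle$, and put

$$A_B'=A_BR^{-1},\quad C_B'=C_BR^{-1},\qquad A_i'=A_i+\kappa\tau_ib,\quad C_i'=C_i-\tau_ie\quad(i\notin B).$$

Here $R^{-1}=\mathrm{Id}-\tau_Be^T/(1+\bar\tau)$. The Jacobian of $T_\tau$ is $(1+\bar\tau)^{-(m+p)}\geqslant\exp(-2\nu^2\eta)\geqslant1/2$.

In either model, $T_\tau$ moves each component of a point of $\Omega$ by at most $2n\eta\leqslant1/(2\phi\nu^4)$. Proposition 2.2 and a change of variables give

$$\Pr[\mathcal D]\leqslant3\int_{\mathcal D}g(T_\tau\omega)\,d\omega\leqslant6\int_{T_\tau\mathcal D}g.\tag{3}$$

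Let $\omega\in\mathcal D$, with $u$ as in the definition of $\mathcal D$. The map leaves $v(u)$ unchanged, and substitution shows that

$$x_B'=x_B+\xi\tau_B,\qquad r_i'(u)=r_i(u)+\rho\tau_i\quad(i\notin B).$$

In Model II the second identity uses $\kappa\langle v(u),b\rangle=|\langle u,Cx\rangle|$. Thus $B$ remains weakly efficient with weight $u$, and

$$\frac{x'}\xi+\frac{r'(u)}\rho=s+\tau.\tag{4}$$

In Model I we have $s'=s+\tau$ and $\|C'x'\|_\infty\leqslant D+2n\eta\leqslant2D$. In Model II we have $C'x'=Cx$, $\rho'=\rho$ and $\xi\leqslant\xi'=(1+\bar\tau)\xi\leqslant2\xi$. In both cases $B$ remains tame and all its new margins are at least $\eta/2$. Therefore $T_\tau\mathcal D\subseteq\mathcal G_B$.

Next fix $\omega'\in\mathcal G_B$. We bound the fraction of vectors $\tau$ for which $\omega'\in T_\tau\mathcal D$. Let $U\subseteq\Re^I$ be the projection, onto the coordinates in $I$, of the span of $x'$ and all vectors $r'(u)$, $u\in\Re^p$. This subspace depends only on $\omega'$ and $B$, and has dimension $d\leqslant p+1$. By (4), if $\omega'\in T_\tau\mathcal D$, then $\tau_I$ is within distance $\delta$ of $U$ in the maximum norm.

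In a matrix whose columns form a basis of $U$, choose $d$ rows with largest absolute determinant. By Cramer's rule, every other coordinate on $U$ is a linear combination of these $d$ coordinates with coefficients in $[-1,1]$. Once the chosen components of $\tau_I$ are given, each remaining one is therefore confined to an interval of length $2(d+1)\delta\leqslant2\nu\delta$. The fraction in question is at most $(2\nu\delta/\eta)^{j-p-1}$.

Averaging (3) over $\tau$ and applying Fubini's theorem gives

$$\Pr[\mathcal D]\leqslant6\,(2\nu\delta/\eta)^{j-p-1}\int_{\mathcal G_B}g.$$

Summing over $B$ and both signs, and using (2), completes the proof. □

## 3. Analysis of the outer approximation algorithm

We recall the algorithm of [1] for nonempty compact $X$. Choose $\hat y$ with $\hat y<y$ for all $y\in Y^=$. Put $Y=\{y\in Y^{\leqslant}\mid y\geqslant\hat y\}$ and $\beta=\max\{\langle e,y\rangle\mid y\in Y\}$.

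*Initialization step.* Choose $\overline p\in\operatorname{int}Y$. Put $S^0=\{y\mid y\geqslant\hat y,\ \langle e,y\rangle\leqslant\beta\}$ and $k=0$.

*Step $k1$.* Stop if all vertices of $S^k$ lie in $Y$. Otherwise select a vertex $y^k\notin Y$.

*Step $k2$.* Find the boundary point $w^k$ of $Y$ on the open segment between $\overline p$ and $y^k$.

*Step $k3$.* Select an optimal solution $(u^k,v^k)$ of

$$\min\ \langle b,v\rangle-\langle w^k,u\rangle,\quad\text{s.t. }A^Tv\geqslant C^Tu,\ \langle e,u\rangle\geqslant1,\ u\geqslant0,\tag{5}$$

and put $S^{k+1}=\{y\in S^k\mid\langle u^k,y\rangle\leqslant\langle b,v^k\rangle\}$.

*Step $k4$.* Compute the vertices of $S^{k+1}$, increase $k$ by one, and repeat.

By [1, Theorems 2.4 and 2.5], the optimal value of (5) is zero. By [1, Theorems 3.1 and 3.2], the algorithm stops in some iteration $K$ with $S^K=Y$, and $E$ consists of the vertices $y$ of $Y$ with $y>\hat y$.

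If $X$ is empty or unbounded, which one linear program detects, we do not run the algorithm and put $K=|E|=0$.

The following observation is known in essence; compare [2] and the proof of Theorem 6 in [4].

PROPOSITION 3.1. *In every run, both $K$ and $|E|$ are at most the number of nonempty proper faces of $Y^{\leqslant}$.*

*Proof.* The constraints of (5) show that the $k$th cut is valid for $Y^{\leqslant}$. It holds with equality at $w^k$, so it defines a proper face $F_k$ containing $w^k$. For $l>k$, the point $y^l$ satisfies this cut and $\overline p$ satisfies it strictly. Hence $w^l\in F_l\setminus F_k$, and $F_0,\dots,F_{K-1}$ are distinct.

The sets $Y$ and $Y^{\leqslant}$ agree near each point of $E$. These points are therefore vertices of $Y^{\leqslant}$. □

We can now prove the main result.

THEOREM 3.1. *Let $H=\nu^{16p}(\phi\sqrt D)^{p-1}$. In Models I and II, almost surely, $|E|\leqslant Z$ and every run of the Outer Approximation Algorithm has $K\leqslant Z$. For all real $t,q\geqslant1$,*

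$$\Pr[Z>tH]\leqslant\exp\left(-\frac{\ln^2t}{8(p-1)\ln\nu}\right)\tag{6}$$

*and*

$$\mathbb E[Z^q]\leqslant H^q\nu^{4(p-1)q^2}.\tag{7}$$

*Proof.* The first assertion follows from Propositions 2.1 and 3.1.

Let $h\geqslant1$ be an integer and let $\zeta\geqslant1$. Put $j=p+1+h$ and $\delta=\eta/(2\nu^2\zeta)$. Call a weakly efficient basis *exceptional* if, for some weight, at least $j$ of its margins are less than $\delta$. Let $N_1$ count the exceptional bases, and put $N_0=N-N_1$.

Summing Theorem 2.2 over at most $\nu^j$ sets $I$ gives

$$\mathbb E[N_1]\leqslant36\nu^{p+1}M(\eta/2)\zeta^{-h}\leqslant\nu^{2j-2}M(\delta)\zeta^{-h}.\tag{8}$$

Here we used $36\leqslant\nu^3$ and $p+4\leqslant2j-2$.

Now let $\omega\in\Omega$, and choose a weight for each of the $N_0$ other bases. Each has at most $j-1$ margins below $\delta$. Two of them are therefore $\delta$-separated whenever $|B\triangle B'|\geqslant2j-1$. For a given $B$, at most $(n+1)^{2j-2}\leqslant\nu^{2j-2}$ sets $B'$, including $B$, satisfy $|B\triangle B'|\leqslant2j-2$. A greedy selection thus gives a pairwise $\delta$-separated family with at least $N_0/\nu^{2j-2}$ members. By Theorem 2.1,

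$$N_0\leqslant\nu^{2j-2}M(\delta).\tag{9}$$

By (8), (9) and Markov's inequality, $N$ exceeds $2\nu^{2p+2h}M(\delta)$ with probability at most $\zeta^{-h}$. Since $M(\delta)=(2\nu^{12}\zeta\phi\sqrt D)^{p-1}$ and $2^p\leqslant\nu^{p-1}$, it follows that

$$\Pr[Z>H\nu^{2(h-1)}\zeta^{p-1}]\leqslant\zeta^{-h}.$$

For $t>1$, take $h=\lceil\ln t/(4\ln\nu)\rceil$ and $\zeta=t^{1/(2(p-1))}$. Then $\nu^{2(h-1)}\zeta^{p-1}\leqslant t$, and (6) follows. The case $t=1$ is trivial.

Finally, put $c=2(p-1)\ln\nu$. Integrating (6) with $t=\exp(z)$ gives

$$\mathbb E[(Z/H)^q]\leqslant1+q\int_0^\infty\exp\Big(qz-\frac{z^2}{4c}\Big)dz\leqslant1+2\sqrt{\pi cq^2}\exp(cq^2).$$

Since $cq^2\geqslant2$, the right-hand side is at most $\exp(2cq^2)$. This proves (7). □

To measure the work of the algorithm, we fix a simple implementation. Step $k1$ solves one linear program for each vertex. Step $k2$ solves the linear program that maximizes $\lambda$ subject to $\lambda y^k+(1-\lambda)\overline p\leqslant Cx$ and $x\in X$. Step $k4$ examines all sets of $p$ inequalities.

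THEOREM 3.2. *Fix $p$, and consider Model I or II.*

*(a) The expected number of linear programs solved, and the expected number of other arithmetic operations, are bounded by a polynomial in $n$, $\phi$ and $D$.*

*(b) Suppose that the fixed data are rational and that each random entry is rounded down to a multiple of $2^{-\Lambda}$, where $\Lambda\geqslant(p+5)\nu+\log_2\phi$ is an integer. Suppose that the rounded problem always has encoding length at most $\mathcal L$, that $\hat y$ and $\overline p$ are computed in polynomial time, and that basic solutions of (5) are used. Then the expected number of bit operations is bounded by a polynomial in $\mathcal L$, $\phi$ and $D$.*

*Proof.* Each $S^k$ is described by at most $K+p+1$ inequalities. It has at most $(K+p+1)^p$ candidate vertices, each of which is checked against all the inequalities. The work counted in (a) is therefore at most $(K+p+1)^{p+2}$ times a polynomial in $n$. Now apply (7) with $q=p+2$.

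For (b), the feasible region of (5) does not depend on $k$. All cuts thus have encoding length polynomial in $\mathcal L$, and so do all vertices and all points $w^k$. Since linear programming takes polynomial time, it suffices to bound $\mathbb E[K^{p+2}]$ for the rounded problem.

We claim that $N$ and the rank of $A$ are determined by the signs of the minors of

$$\begin{pmatrix}A&b\\C&0\end{pmatrix}.$$

These signs determine the rank and the bases, and by Cramer's rule they determine which bases are feasible. A basis has a weight exactly when the pointed cone $\{u\mid u\geqslant0,\ r(u)\geqslant0\}$ has an extreme ray. This is decided by the signs of the $p\times p$ determinants of its defining linear forms. By the Schur complement formula, each such determinant is, up to a fixed sign, a minor of the displayed matrix divided by $\det A_B$. The claim follows.

There are at most $2^{2\nu}$ minors, and each is an affine function of any single entry. Round the entries one at a time. Given all other entries, one rounding changes the sign of a given minor with probability at most $\phi2^{-\Lambda}$. The probability of any sign change is therefore at most

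$$\nu^22^{2\nu}\phi2^{-\Lambda}\leqslant2^{-(p+2)\nu}.$$

If no sign changes, then $K$ is at most the value of $Z$ for the unrounded data. Otherwise $K\leqslant2^\nu$, by Propositions 2.1 and 3.1. Hence $\mathbb E[K^{p+2}]\leqslant\mathbb E[Z^{p+2}]+1$. □

REMARK 3.1. The moment bounds extend to Gaussian noise. Let $b\neq0$ be fixed, and let the entries of $A$ and $C$ be independent normal variables with means in $[-1,1]$ and standard deviation $\sigma\leqslant1$. Put $\Gamma=2\sqrt{(q+1)\nu}$. Some entry deviates from its mean by more than $\Gamma$ with probability at most $2^{-q\nu}$, so this event contributes at most one to $\mathbb E[K^q]$. Conditioning on its complement and dividing $A$ and $C$ by $1+\Gamma$ gives Model II with $\phi=(1+\Gamma)/\sigma$. For fixed $p$ and $q$, therefore, $\mathbb E[K^q]$ is at most $\sigma^{-q(p-1)}$ times a polynomial in $n$.

## 4. Matching examples

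One family of problems gives all of our lower bounds. It encodes repeated composition of a zigzag function. It is related to the deformed products of Amenta and Ziegler [20] and to the sawtooth approximation of a parabola used by Yarotsky [21].

Choose integers $\ell\geqslant2$ and $k\geqslant1$ and a number $\gamma\in[1/(3\ell),1]$. Put

$$\alpha=\frac1{9\ell^2\gamma},\qquad\theta_a=\frac{2a}\ell-1\quad(a=0,\dots,\ell).$$

Then $\alpha\leqslant1/(3\ell)\leqslant\gamma$. The variables are $x_{jia}\geqslant0$ for $1\leqslant j\leqslant p-1$, $1\leqslant i\leqslant k$ and $0\leqslant a\leqslant\ell$. For each $j$, the constraints are

$$\sum_ax_{jia}=\alpha^{i-1}\qquad(1\leqslant i\leqslant k),\tag{10}$$

$$\sum_a\theta_ax_{jia}-2\alpha\sum_a(-1)^ax_{j,i-1,a}=0\qquad(2\leqslant i\leqslant k).\tag{11}$$

The objectives are

$$y_j=\sum_a\theta_ax_{j1a}\quad(j<p),\qquad y_p=-4\sum_{j<p}y_j-\sum_{j,i,a}\gamma^{i-1}\theta_a^2x_{jia}.$$

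Thus $n=(p-1)k(\ell+1)$ and $m=(p-1)(2k-1)$. The entries of $A$ lie in $[-1,1]$, and those of $C$ lie in $[-5,5]$. Put

$$\delta_1=\frac{\alpha^k}{100n^6},\qquad\delta_2=\frac{\gamma^k}{100n^6},$$

so that $\delta_1\leqslant\delta_2$.

PROPOSITION 4.1. *Change each entry of $A$ and $b$ by at most $\delta_1$, and each entry of $C$ by at most $\delta_2$. Assume that the new $b$ is not in the span of fewer than $m$ columns of the new $A$. Then $A$ has rank $m$, $X$ is nonempty, $\|x\|_1\leqslant n$ on $X$, and every run satisfies*

$$\min\{K,|E|\}\geqslant(\ell^k/n)^{p-1}.\tag{12}$$

*Proof.* Choose $a_{ji}\in\{0,\dots,\ell-1\}$ for each pair $(j,i)$. Let $J$ consist of the indices $(j,i,a_{ji})$ and $(j,i,a_{ji}+1)$. There are $\ell^{k(p-1)}$ such sets, each of size $m+p-1$. We show that each gives a facet of $Y$. We begin with the unchanged data and suppress the index $j$.

Let $G$ be the square matrix formed from $A$ and the first $p-1$ rows of $C$, restricted to the columns in $J$. For $x$ supported on $J$, put $\Delta_i=x_{i,a_i+1}-x_{i,a_i}$ and $\bar\theta_i=(\theta_{a_i}+\theta_{a_i+1})/2$. Then

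$$\sum_a\theta_ax_{ia}=\bar\theta_i\sum_ax_{ia}+\frac{\Delta_i}\ell,\qquad\Big|\sum_a(-1)^ax_{ia}\Big|=|\Delta_i|.$$

If $\|Gx_J\|_\infty\leqslant1$, it follows that $|\Delta_i|\leqslant2\ell+2\alpha\ell|\Delta_{i-1}|$, where $\Delta_0=0$. Since $2\alpha\ell\leqslant2/3$, we obtain $|\Delta_i|\leqslant6\ell$ and $\|x\|_\infty\leqslant3n$. Thus $G$ is invertible, and $G^{-1}$ and $G^{-T}$ have maximum row sum norm at most $3n^2$. After any change of the entries of $G$ by at most $\delta_2$, the inverses still exist and have norm at most $6n^2$. In particular, the new $A$ has rank $m$.

We next construct a feasible point supported on $J$. Impose (10), put $\Delta_k=0$, and determine $\Delta_{k-1},\dots,\Delta_1$ from (11). If the variables at level $i+1$ are nonnegative, then $|\Delta_i|\leqslant\alpha^i/(2\alpha)=\alpha^{i-1}/2$. Both variables at level $i$ are then at least $\alpha^{i-1}/4$. By induction, all components in $J$ lie in $[\alpha^k/4,1]$.

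For the dual solution, put $u_p=1$. Let $v_i$ and $\mu_i$ be the multipliers of (10) and (11), and write $\mu_1=4-u_j$ and $\mu_{k+1}=0$. The reduced cost of $x_{ia}$ is

$$r_{ia}=v_i+\mu_i\theta_a-2\alpha(-1)^a\mu_{i+1}+\gamma^{i-1}\theta_a^2.$$

For $i=k,\dots,1$, choose $v_i$ and $\mu_i$ so that this vanishes at $a_i$ and $a_i+1$. If $|\mu_{i+1}|\leqslant3\gamma^i$, then $\alpha|\mu_{i+1}|\leqslant\gamma^{i-1}/(3\ell^2)$, and subtracting the two equations gives

$$|\mu_i|\leqslant2\gamma^{i-1}+2\ell\alpha|\mu_{i+1}|\leqslant3\gamma^{i-1}.$$

These bounds therefore hold at all levels. In particular, $1\leqslant u_j\leqslant7$ and $|v_i|\leqslant5$. The second differences of $a\mapsto r_{ia}$ are at least

$$8\gamma^{i-1}/\ell^2-8\alpha|\mu_{i+1}|\geqslant\gamma^k/n^2.$$

Since this sequence vanishes at two consecutive indices, every reduced cost outside $J$ is at least $\gamma^k/n^2$.

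Now change the data. Solve the new constraints on the support $J$, while keeping the values of the first $p-1$ *unchanged* objective functions fixed. The primal point moves by at most $6n^2(n+1)\delta_1<\alpha^k/4$ in the maximum norm, so it remains positive on $J$.

Likewise, solve the new equations $r_J=0$ with $u_p=1$. The multipliers and weights move by at most $6n^2(7n+1)\delta_2\leqslant48n^3\delta_2<1$, so $u$ remains strictly positive. Each reduced cost moves by at most

$$48n^4\delta_2+(8n+1)\delta_2\leqslant\gamma^k/(2n^2).$$

Those outside $J$ therefore remain positive.

Adding the changed equations (10) gives an equation with all coefficients at least $1/2$ and right-hand side at most $n/2$. Hence $\|x\|_1\leqslant n$ on $X$.

The set $X_J$ of feasible points supported on $J$ is now exactly the set of maximizers of $\langle u,Cx\rangle$. It has dimension $p-1$, and $C$ is injective on it because the changed $G$ is invertible. Since $u>0$, the image $CX_J$ is a facet of $Y$. Its preimage in $X$ is $X_J$, so different sets $J$ give different facets. None of them lies in a hyperplane $y_i=\hat y_i$. Because $S^K=Y$, each is defined by a cut or by $\langle e,y\rangle\leqslant\beta$. Thus $K\geqslant\ell^{k(p-1)}-1$.

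Each facet $CX_J$ contains a point of $E$. Conversely, if $x\in X$ and $Cx\in CX_J$, then $J$ contains the support of $x$, which has at least $m$ elements. A point of $E$ therefore lies in at most $n^{p-1}$ of these facets. This proves (12). □

The proof of (12) is unaffected by multiplying $A$, $b$ or $C$ by positive constants, since this only rescales $Y^=$. The assumption on the span of the columns holds almost surely in both models.

THEOREM 4.1. *Fix $p\geqslant2$, $c>0$ and $\epsilon>0$. For each of the following quantities there are instances, with $n$ arbitrarily large, in which $\min\{K,|E|\}$ almost surely exceeds that quantity in every run:*

*(a) $(nD)^c\phi^{p-1-\epsilon}$ in Model I;*

*(b) $n^c\phi^{p-1-\epsilon}$ in Model II;*

*(c) $(n\phi)^cD^{(p-1)/2-\epsilon}$ in Model I.*

*Proof.* Add independent noise, uniform on $[-\delta_2,\delta_2]$, to the entries of $C$, and divide by $6$. The resulting entries lie in $[-1,1]$ and are $\phi$-smooth with $\phi=300n^6\gamma^{-k}$.

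For Model I, add independent noise, uniform on $[-\delta_1,\delta_1]$, to the entries of $b$, and multiply by $(\gamma/\alpha)^k=(3\ell\gamma)^{2k}$. These entries are also $\phi$-smooth, and we may take $D=n(3\ell\gamma)^{2k}$. For Model II, take $\gamma=\alpha=1/(3\ell)$, so that $\delta_1=\delta_2$, and treat $A$ in the same way as $C$. In all cases (12) holds almost surely.

For (a) and (b), the choice $\gamma=1/(3\ell)$ gives $\phi=300n^6(3\ell)^k$ and $D\leqslant n$. For (c), the choice $\gamma=1$ gives $\phi=300n^6$ and $D=n(3\ell)^{2k}$. Fix $\ell$ so large that $\ell^{p-1}>(3\ell)^{p-1-\epsilon}$, and let $k$ tend to infinity. Since $n$ is linear in $k$, all three assertions follow from (12). □

The same family shows that the form of (6) and (7) cannot be improved in Model I.

THEOREM 4.2. *Fix $p\geqslant2$. There are constants $c_1,c_2,c_3>0$ with the following properties. For all integers $\ell\geqslant k\geqslant c_1$ there is an instance of Model I with $n=(p-1)k(\ell+1)$, $\phi=300n^6$ and $D=n$ such that, for $t=\ell^{k/2}$ and any choices made by the algorithm,*

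$$\Pr[\min\{K,|E|\}>tH]\geqslant\exp\left(-c_2\frac{\ln^2t}{\ln\nu}\right).$$

*Moreover, for each sufficiently large $q$ there is a $k$ such that, for all $\ell\geqslant k$, these instances satisfy*

$$\mathbb E[\min\{K,|E|\}^q]\geqslant H^q\nu^{c_3q^2}.$$

*Proof.* Take $\gamma=1$, and draw $C$ as in the preceding proof. Let the entries of $b$ be independent and uniform on $[-2,2]$. The equations (10) with these right-hand sides imply $\|x\|_1\leqslant2(p-1)k\leqslant n$, so $D=n$ is admissible.

If $c_1\geqslant2p$, then $\nu\leqslant\ell^3$. Hence $H$ is at most a power of $\ell$ whose exponent depends only on $p$. For large enough $c_1$, the right-hand side of (12) therefore exceeds $tH$.

With probability $(\delta_1/2)^m$, every entry of $b$ is within $\delta_1$ of its value in (10) and (11), and then (12) holds almost surely. We have $m\leqslant2pk$ and $\delta_1=(3\ell)^{-2k}/(100n^6)$. This probability is thus at least $\ell^{-ck^2}$ for a constant $c$ depending only on $p$. Since $\ln^2t/\ln\nu\geqslant k^2(\ln\ell)/12$, the first assertion holds with $c_2=12c$.

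The same event shows that the $q$th moment is at least $H^q\ell^{qk/2-ck^2}$. For large $q$, take $k=\lfloor q/(4c)\rfloor$. The exponent of $\ell$ is then at least $q^2/(32c)$. Since $\ell\geqslant\nu^{1/3}$, the second assertion follows. □

REMARK 4.1. Perturbing only the objectives does not suffice. Take $\ell=2$ and $\gamma=1$, and leave $A$ and $b$ unchanged. Proposition 4.1 then gives, for fixed $p$, exponentially many iterations, although the outcomes are bounded by $n$ and the entries of $C$ are $\phi$-smooth with $\phi=300n^6$.

## 5. Conclusions

For randomly perturbed problems, Benson's finiteness theorem can be replaced by a bound on the entire distribution of the number of iterations. It suffices to apply independent unimodal noise to the objectives and to one side of the constraints. For a fixed number of objectives, the Outer Approximation Algorithm then generates all efficient extreme outcomes with expected work polynomial in $n$ and $\phi$ and, when $A$ is left unperturbed, in the outcome bound $D$.

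For an unperturbed constraint matrix, the examples determine the exponents of $\phi$ and $D$ and the order of the tail. For a perturbed constraint matrix, they determine the exponent of $\phi$, but we do not know whether the tail is lighter than (6). The best power of $n$ in $H$ remains open in both models.
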